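# Sampling rare motifs via regular treelet urns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Color coding summarizes a graph by a table of rooted treelet counts. The adaptive sampler of Bressan, Leucci and Panconesi finds a motif $H$ by drawing copies of one of its spanning treelets. Its cost is the number of copies of that treelet divided by the number of copies of $H$. The numerator is only one of many upper bounds on the count of $H$ that the table implies, and we ask whether a sampler can match all of them. For every fixed motif size we show that it can, up to polylogarithmic factors, for all bounds that satisfy either of two monotonicity conditions. After near-linear preprocessing, our sampler replaces the numerator with the largest number of colorful induced copies of $H$ in any graph whose treelet counts are dominated by those of the input. These counts include treelets that prescribe non-edges. On lollipop graphs, where plain treelet sampling needs $\Omega(n^{k-1})$ draws to find an induced $k$-node path, we need polylogarithmic expected time per sample for every $k\ge4$.

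## 1 Introduction

Estimating how often each connected $k$-node pattern, or *graphlet*, occurs as an induced subgraph is a standard way to describe a network. Frequent graphlets can be estimated from uniform samples. Rare ones need a sampler that avoids the bulk of the graph.

Bressan, Leucci and Panconesi [BLP] build such a sampler on color coding. Their build-up phase tabulates, at every node, the number of colorful copies of every rooted tree on at most $k$ nodes. The table acts as an urn: an operation $\mathrm{sample}(T)$ draws a uniform colorful copy of any chosen treelet $T$. Their algorithm AGS keeps changing $T$ to reach the graphlets it has not yet seen often enough. If the graph has $t_T$ colorful copies of $T$ and $c_H$ colorful copies of $H$, the best spanning treelet of $H$ finds a copy after $\Theta(\min_T t_T/c_H)$ draws.

This guarantee uses little of the table. It relies on a single total, so one irrelevant high-degree node can ruin it. It also ignores the non-edges of $H$, which is what the lower bound of [BLP, Theorem 7] exploits. We therefore ask:

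> How many copies of $H$ does a count table leave room for, and can one sample at that price?

### 1.1 Our results

Throughout, $k$ is fixed. The table determines the counts of *signed* treelets, in which each tree edge demands either an edge or a non-edge of the graph. Let $U_H$ be the largest number of colorful copies of $H$ in a graph whose signed counts are, node by node, at most those of the input. This is the smallest valid bound that is monotone in the signed counts.

We give a near-linear build-up phase after which a uniform colorful copy of $H$ costs $\tilde O(U_H/c_H)$ expected time (Theorem 1). We also identify the extremal graphs. Up to polylogarithmic factors, $U_H$ is attained by a graph on binary strings in which adjacency is decided by comparing prefixes.

The same sampler matches two further families of bounds (Theorem 2):

- bounds that are monotone in the ordinary counts and in the degeneracy;
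- bounds computed from a fixed number of rounds of color refinement, provided they grow by at most a constant factor under bounded node duplication followed by deletions.

The algorithm is never told which bound to aim for. The results extend to uncolored graphs (Theorem 3), and the gain over earlier guarantees can be polynomial (Theorem 4).

**Technical contributions.** Suppose that the degrees between every two color classes are almost uniform. Then a suitable spanning treelet is already an optimal choice, because some graph with no larger degrees turns a comparable number of treelets into copies of $H$. So we cover the unknown copies of $H$ by almost regular pieces, and use one urn per piece.

This raises two difficulties. Recursing on the irregular leftovers can create polynomially many pieces; we merge the leftovers according to how they shrank, which leaves polylogarithmically many. Also, the non-edges must be made regular although there is no time to list them.

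**Remark.** Our optimality is relative to the bounds above, as is usual for worst-case optimal joins. It is not a lower bound against all algorithms. The hidden factors grow quickly with $k$, and we make no claim about practical performance.

**Manuscript organization.** Section 2 defines the bounds and states the main theorems. Sections 3 and 4 describe and analyze the build-up and sampling phases. Section 5 proves the separations.

### 1.2 Related work

Color coding is due to Alon, Yuster and Zwick [AYZ] and was turned into a graphlet sampler in [BC+]. Bressan [Br] samples exactly uniform graphlets, which finds $H$ at a rate equal to its relative frequency.

A second line of work targets one pattern, at a cost equal to an upper bound on its count divided by the true count. The bound is $m^{\rho^*(H)}$ in [AKK, FGP], where $\rho^*$ is the fractional edge cover number. These algorithms need only query access, whereas ours reads the whole graph. Wang and Tao [WT] reach the polymatroid bound under degree constraints, and Bressan and Roth [BR] approximate induced counts in graphs of small degeneracy. Finer bounds use norms of degree sequences [ANOS], with matching listing algorithms [ANOS, ANS]. Degrees and their norms are monotone functions of the two-node entries of the count table, so up to constants all these degree-based bounds are at least $U_H$.

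Splitting relations into almost regular parts is an established idea. Alon et al. [AN+] do it for one explicitly given relation. Marx [Ma] uniformizes partial solutions, which he computes explicitly. Joglekar and Ré [JR] bucket each input relation by degree in linear time, which controls maximum degrees. We need minimum degrees too, for all relations on common node sets, and for non-edges as well as edges.

Our prefix graphs are a nested case of the product constructions used to show that entropy bounds are tight [KR, AKNS]. For the connection between tree counts and color refinement, see [DGR].

### 1.3 Preliminaries and notation

The host graph $G=(V,E)$ has $n$ nodes and $m$ edges, and $H$ is a connected graph on $k\ge3$ nodes. Copies of $H$ are induced; copies of treelets need not be.

In a *colored graph* each node has a color in $[k]=\{0,\dots,k-1\}$, and $V_x$ is the class of color $x$. A set is *colorful* if its colors are distinct. Edges inside a class lie in no colorful set, so we assume there are none. We write $c_H(G)$ for the number of colorful copies of $H$. The *degeneracy* of a graph is the largest minimum degree of a subgraph.

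Logarithms are binary, and $r=k(k+1)/2$. Constants may depend on $k$, and $\tilde O$ hides powers of $\log n$. We assume that a uniform integer in a range of size $n^{O(1)}$ can be drawn in constant time.

## 2 The count table and the bounds it implies

### 2.1 Signed counts

For a rooted treelet $T$, a set $C$ of $|T|$ colors and a node $v$, the *count table* holds the number of copies of $T$ that are rooted at $v$ and have color set $C$.

A *signed treelet* is a rooted treelet whose edges are marked $+$ or $-$. Let $s_G(T,C,v)$ count the maps $V(T)\to V$ that send the root to $v$, use each color of $C$ once, send $+$ edges to edges, and send $-$ edges to non-edges. If all signs are $+$, this is a table entry times the number of automorphisms of the rooted treelet.

The table determines every signed count. Write the indicator of a non-edge as one minus the indicator of an edge, and expand. Each term counts a colorful forest. Once $C$ is divided among the components, that count is a product of one all-$+$ count at $v$ and of all-$+$ counts summed over all nodes.

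Write $G'\preceq G$ if $V(G')\subseteq V(G)$, with the same colors, and $s_{G'}(T,C,v)\le s_G(T,C,v)$ for all $T$, all $C$ and all $v\in V(G')$. The graph $G'$ need not be a subgraph of $G$. Define
$$U_H(G)=\max\{c_H(G'):G'\preceq G\}.$$
Every spanning treelet $T$ of $H$ satisfies $c_H(G')\le t_T(G')\le t_T(G)$, so $U_H\le\min_T t_T$.

Define $U_H^+(G)$ in the same way, but compare only the all-$+$ counts, and require the degeneracy of $G'$ to be at most that of $G$.

### 2.2 Local bounds

A bound might exploit the exact entries of the table, or look farther than $k$ nodes. We capture this with color refinement. The round-$0$ label of a node is its color. Its round-$(j+1)$ label consists of its round-$j$ label and the multiset of its neighbors' round-$j$ labels. By the recurrence that builds the table [BLP, Eq. (2)], the round-$(k-1)$ label of $v$ determines all entries at $v$.

The *$b$-blow-up* of $G$ replaces each node by $b$ nodes of the same color, and each edge by a complete bipartite graph. A function $f$ on colored graphs is a *local bound* for $H$ if:

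1. $f(G)\ge c_H(G)$ for all $G$;
2. for some fixed $L$, $f$ depends only on the multiset of round-$L$ labels;
3. for each fixed $b$, $f(J)=O(f(G))$ whenever $J$ is a subgraph of the $b$-blow-up of $G$.

Examples are $t_T$ for a spanning treelet $T$, a suitable multiple of $m^{\rho^*(H)}$, and, for triangles, the sum over all edges of the smaller endpoint degree.

Some condition like 3 is needed. Attach $O(n^3)$ pendant nodes so that the original nodes get distinct degrees larger than one. The round-$2$ labels then determine the graph, so on such graphs the least $f$ satisfying 1 and 2 equals $c_H$. Matching that $f$ would detect colorful $k$-cliques in time $\tilde O(n^3)$ for every fixed $k$.

### 2.3 Guarantees

**Theorem 1.** *Fix $k\ge 3$. Given a colored graph $G$ and a $k$-graphlet $H$, one can compute in deterministic time $\tilde O(n+m)$ an integer $B\ge c_H(G)$ and a data structure with these properties.*

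*(a) If $B>0$, the structure supports independent trials in time $\tilde O(1)$ each. A trial returns each colorful copy of $H$ with probability exactly $1/B$, and otherwise returns nothing. All colorful copies can be listed in time $\tilde O(B)$.*

*(b) $B=O(\log^r n)\cdot U_H(G)$.*

**Theorem 2.** *The same $B$ satisfies $B=O(\log^r n)\cdot U_H^+(G)$. It also satisfies $B=O(\log^r n)\cdot f(G)$ for every local bound $f$, with a constant that depends on $f$.*

For an uncolored graph, let $g_H$ be the number of copies of $H$. Fix any local bound $f$, and let $\Phi$ be the maximum of $\min(U_H,U_H^+,f)$ over all colorings of the graph, with monochromatic edges deleted.

**Theorem 3.** *Fix $k\ge3$. After $\tilde O(n+m)$ preprocessing of an uncolored graph with $g_H>0$, independent and exactly uniform copies of $H$ can be drawn in expected time $\tilde O(\Phi/g_H)$ each. For any $g_H\ge0$, a $(1\pm\epsilon)$-approximation of $g_H$ can be obtained with probability at least $1-\delta$ in total expected time*
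$$\tilde O\!\left(n+m+\frac{\Phi}{\max(1,g_H)}\cdot\frac{\log(2/\delta)}{\epsilon^{2}}\right).$$

## 3 Fast construction of regular treelet urns

This section describes the build-up phase. Each colorful copy of $H$ defines a graph on $[k]$ isomorphic to $H$. There are at most $k!$ such labeled versions, and we treat them separately. So assume $V(H)=[k]$.

Nodes $u\in V_x$ and $v\in V_y$, with $x\ne y$, *agree* if $uv\in E\iff xy\in E(H)$. Otherwise they *disagree*. A *match* is a tuple $(v_x)_{x\in[k]}$ of pairwise agreeing nodes with $v_x\in V_x$. We use the constants
$$K=(2r)^r,\qquad \lambda=2k^{3r+3}K,\qquad \gamma=\frac1{2\lambda^2}.$$

### 3.1 Boxes

There are $r$ *coordinates*: the $k$ colors and the $\binom k2$ pairs of colors. A *box* $S$ has a set $S_x\subseteq V_x$ for each color, and a set $S_{xy}$ of agreeing pairs between $S_x$ and $S_y$ for each pair of colors. Two nodes forming a pair of $S_{xy}$ are *partners*. The box *contains* a match if it contains all its nodes and pairs. Removing a node also removes its pairs.

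Each pair of colors is either *listed* or *implicit*. A listed set $S_{xy}$ is stored. An implicit one consists of all agreeing pairs between $S_x$ and $S_y$, and is not stored. Only non-edges of $H$ may be implicit.

Let $w$ assign a positive capacity to each coordinate. A box *fits* $w$ if $|S_i|\le w_i$ for all colors and listed pairs $i$, and $w_i\ge\lambda m$ for all implicit pairs $i$.

Conditions on a pair $xy$ are always meant for both orders of $x$ and $y$. The pair is *dense* in $S$ if each node of $S_x$ agrees with at least half of $S_y$. A box is *regular* for $w$ if:

- **(R1)** $w_x/\lambda\le|S_x|\le w_x$ for every color $x$;
- **(R2)** for listed $xy$, each node of $S_x$ has between $w_{xy}/(\lambda w_x)$ and $\lambda w_{xy}/w_x$ partners in $S_y$;
- **(R3)** all implicit pairs are dense.

Signed counts involve disagreeing pairs too, so we need slightly more. A box $R$ is *good* for $w$ if there are regular boxes $R^0\supseteq\dots\supseteq R^{k-1}=R$, and a set $F$ of pairs of colors that includes the implicit ones, such that:

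- **(G1)** every pair in $F$ is dense in every $R^j$;
- **(G2)** for $xy\notin F$ and $j<k-1$, each node of $R^{j+1}_x$ disagrees with at least $\gamma w_y$ nodes of $R^j_y$.

### 3.2 Cleaning a box

To *discard* an element of coordinate $i$ means to record it in a set $D_i$, to be dealt with later. The procedure **Clean**$(S)$ has three steps.

1. Discard and remove every node of $S_x$ that has more than $\lambda w_{xy}/w_x$ partners in some listed $S_{xy}$.
2. While some node $u\in S_x$ has too few partners in some $S_y$, discard its pairs in $S_{xy}$ and remove $u$. "Too few" means fewer than $w_{xy}/(\lambda w_x)$ if $xy$ is listed, and fewer than half the current $|S_y|$ if it is implicit.
3. If some $|S_x|<w_x/\lambda$, discard that set and return nothing. Otherwise return the current box.

**Lemma 1.** *Let $S$ fit $w$. Then Clean discards at most $kw_i/\lambda$ elements of each coordinate $i$, and at most $m$ if $i$ is implicit. A returned box is regular. Every match in $S$ lies in the returned box or uses a discarded element.*

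*Proof.* Step 1 discards at most $w_x/\lambda$ nodes of color $x$ for each of the $k-1$ other colors. Step 3 discards at most $w_x/\lambda$ more.

For listed $xy$, Step 2 discards at most $w_{xy}/\lambda$ pairs from each of the two sides. For implicit $xy$, the removed node has fewer partners than neighbors in $S_y$. We charge its discarded pairs to those edges, which disappear with the node. The total is at most $m\le w_{xy}/\lambda$.

Regularity follows from the three stopping rules. Finally, suppose a match survives Step 1 but not Step 2. When its first node is removed, all its pairs are still present, so one of them is discarded. ∎

With priority queues, Clean runs in time near-linear in $n+m$ and the size of the lists. In the implicit case we find the partners of $u$ by scanning $S_y$, which has fewer than twice as many nodes as $u$ has neighbors.

### 3.3 From regular boxes to good boxes

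A node that violates (G2) agrees with nearly all of some class. We send such nodes to a separate call, in which that pair of colors is dense. In the first call, $F$ is the set of implicit pairs.

**Split**$(S,F)$. For $j=0,\dots,k-1$:

1. Let $R^j=\text{Clean}(S)$. If Clean returns nothing, end this call. If $j=k-1$, output $R^j$ and end this call.
2. For each ordered pair $(x,y)$ with $xy\notin F$:
   - Let $Z_{x,y}$ be the set of nodes of $R^j_x$ that disagree with fewer than $\gamma w_y$ nodes of $R^j_y$.
   - Let $Y$ be the set of nodes of $R^j_y$ that disagree with more than $w_x/(2\lambda)$ nodes of $Z_{x,y}$. Discard $Y$.
   - Take a copy of $R^j$, restrict color $x$ to $Z_{x,y}$, and remove $Y$. Call Split on this box with $F\cup\{xy\}$.
3. Let $S$ be $R^j$ with all the sets $Z_{x,y}$ removed.

**Lemma 2.** *Let $S$ fit $w$. Over all its recursive calls, Split outputs $O(1)$ good boxes and discards sets with $|D_i|\le w_i/K$. Every match in $S$ lies in an output box or uses a discarded element.*

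*Proof.* We maintain the following invariant: for each listed $xy\in F$, every node of $S_x$ disagrees with at most $w_y/(2\lambda)$ nodes of $S_y$. It holds when $xy$ enters $F$, by the choice of $Z_{x,y}$ and $Y$, and removals preserve it. With (R1) and (R3) it gives (G1). Step 3 gives (G2).

A match in $R^j$ that meets some $Z_{x,y}$ either meets the corresponding $Y$ or passes to the recursive call. Any other match in $R^j$ passes to the next iteration. Together with Lemma 1, this proves the covering claim.

At most $\gamma w_xw_y$ pairs between $Z_{x,y}$ and $R^j_y$ disagree, so $|Y|\le2\lambda\gamma w_y=w_y/\lambda$. One call therefore discards at most $(k^2+k^3)w_i/\lambda$ elements of coordinate $i$. Each call makes fewer than $k^3$ recursive calls, and the depth is at most $\binom k2$, so there are at most $k^{3r}$ calls. Hence $|D_i|\le2k^{3r+3}w_i/\lambda=w_i/K$. ∎

The sets $Z_{x,y}$ and $Y$ are found by counting neighbors, so Split also takes near-linear time.

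### 3.4 Merging the leftovers

Let $S[i]$ be the box $S$ with coordinate $i$ restricted to $D_i$. If $i$ was implicit, it becomes listed. Every match of $S$ that is still uncovered lies in one of these $r$ boxes.

Plain recursion would have logarithmic depth and branching $r$. We instead merge all boxes in which each coordinate has been restricted the same number of times. Merging inflates every coordinate by a factor $r$, but one coordinate has shrunk by $K>r^r$, so we still make progress.

**Lemma 3.** *In time $\tilde O(n+m)$ one can compute $O(\log^r n)$ good boxes, each with its own capacities, that together contain every match.*

*Proof.* Let $N=\lambda(n+m)$. For $a\in\mathbb N^r$ put $|a|=\sum_i a_i$ and
$$w_i(a)=N\,r^{|a|}K^{-a_i}.$$
The box $S(0)$ has all nodes and all agreeing pairs, with the edges of $H$ listed and its non-edges implicit. It fits $w(0)$.

In order of increasing $|a|$, let $S(a)$ be the coordinatewise union of the boxes $S(a-\mathbf 1_i)[i]$ over all $i$ with $a_i>0$, where $\mathbf 1_i$ is a unit vector. A non-edge $e$ of $H$ is implicit in all these boxes if $a_e=0$, and we keep it implicit. If $a_e>0$, it is listed in all of them. Whenever $|a|\le\log N$, we run Split on $S(a)$ with capacities $w(a)$ and fresh sets $D_i$.

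By induction and Lemma 2, a stored coordinate $j$ of $S(a-\mathbf 1_i)[i]$ has at most $Nr^{|a|-1}K^{-a_j}$ elements, whether or not $j=i$. The union has at most $r$ terms, and implicit pairs have capacity at least $N$. So $S(a)$ fits $w(a)$.

A match in a processed box $S(a)$ lies in an output box or in some $S(a+\mathbf 1_i)$. Once $|a|>\log N$, some $i$ has $a_i\ge|a|/r$, and so
$$w_i(a)\le N r^{|a|}(2r)^{-|a|}<1.$$
That coordinate is stored and hence empty, so $S(a)$ contains no match. Every match therefore lies in an output box.

We process $O(\log^r n)$ vectors $a$. Every stored pair is an edge of $G$ or was at some point discarded from an implicit coordinate. By Lemma 1 all lists have size $O(m\log^r n)$, which gives the running time. ∎

## 4 Sampling graphlets from the urns

### 4.1 The sampler

Let $R$ be a good box with capacities $w$. Put $\alpha_x=\log w_x$ and, for listed pairs, $\beta_{xy}=\log(w_xw_y/w_{xy})$. Condition (R2) says that each node of $R_x$ has $2^{\alpha_y-\beta_{xy}}$ partners in $R_y$, up to a factor $\lambda$.

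The listed pairs include $E(H)$, so they form a connected graph on $[k]$. Let $T_R$ be a spanning tree of this graph with maximum total $\beta$. It may use non-edges of $H$. The *urn* of $R$ is the set of tuples in $\prod_xR_x$ whose nodes are partners along every edge of $T_R$. It includes all matches in $R$. By (R1) and (R2), its size satisfies
$$t(R)\le\lambda^{k-1}\,2^{\sum_x\alpha_x-\sum_{e\in T_R}\beta_e}.\tag{1}$$
The usual dynamic program over $T_R$ computes $t(R)$ in time linear in the size of $R$. With prefix sums it then draws a uniform tuple of the urn in time $O(\log n)$.

*Proof of Theorem 1(a).* Apply Lemma 3 to every labeled version of $H$, order the boxes, and let $B=\sum_Rt(R)$. A trial picks $R$ with probability $t(R)/B$ and draws a tuple from its urn. It accepts if the tuple is a match for the version of $R$, and $R$ is the first box of that version containing it. These tests take time $\tilde O(1)$.

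Every colorful copy is accepted from exactly one box, so it is returned with probability $1/B$. To list the copies, enumerate all urns and apply the same test. The enumeration has no dead ends, by (R2). ∎

### 4.2 Near-optimality for the signed counts

There are $O(\log^r n)$ boxes. It therefore suffices to find, for each good box $R$, an admissible graph with $\Omega(t(R))$ matches. Fix $R$, with its chain $R^j$ and its set $F$.

We first round the parameters of $R$. They must be lowered enough to absorb the slack in (R1), (R2) and (G2), but no size or degree may fall below one. Let $\ell=\lceil\log(1/\gamma)\rceil$ and $\eta=r(\ell+1)$.

**Lemma 4.** *There are integers $\alpha'_x$ and $\beta'_e$, within $\eta$ of $\alpha_x$ and $\beta_e$, with the following properties. For listed pairs, $0\le\beta'_{xy}\le\alpha'_y$, and $\beta_e\le\beta_{e'}$ implies $\beta'_e\le\beta'_{e'}$. Moreover, put $n_y=2^{\alpha'_y}$ and $d(x,y)=2^{\alpha'_y-\beta'_{xy}}$. Then:*

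*(a) $n_y\le\max(1,\gamma w_y)\le|R_y|$;*

*(b) for listed $xy$, each node of $R^j_x$ has between $d(x,y)$ and $2^{\eta+\ell}d(x,y)$ partners in $R^j_y$.*

*Proof.* Place $0$, the $\alpha_x$ and the $\beta_e$ on the real line. There are at most $r$ gaps between consecutive points. Shrink each gap $g$ to $\max(0,\lfloor g-\ell\rfloor)$, keeping $0$ fixed. This defines a nondecreasing integer-valued map $p\mapsto p'$. For any two of the points $p\le q$,
$$q-p-\eta\;\le\;q'-p'\;\le\;\max(0,\,q-p-\ell).\tag{2}$$
Comparing with $0$ shows that each point moves by at most $\eta$.

A number of partners is at least $1$ and at most $w_y$. So (R2) gives $\beta_{xy}\le\alpha_y+\ell$ and $\beta_{xy}\ge-\ell$. By (2), points within distance $\ell$ are merged. Hence $0\le\beta'_{xy}\le\alpha'_y$.

Part (a) follows from (2) applied to $0\le\alpha_y$, and from (R1). Similarly,
$$2^{\alpha_y-\beta_{xy}-\eta}\le d(x,y)\le\max(1,2^{\alpha_y-\beta_{xy}-\ell}).$$
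This also holds when $\alpha_y<\beta_{xy}$, since then $d(x,y)=1$. As $2^\ell\ge\lambda$, part (b) follows from (R2). ∎

For each color $x$, take the $n_x$ binary strings of length $\alpha'_x$ and identify them with distinct nodes of $R_x$. For listed $xy$, two strings of colors $x$ and $y$ are *close* if their first $\beta'_{xy}$ bits coincide. Each string of color $x$ is close to $d(x,y)$ strings of color $y$. We define two graphs on these nodes.

- In $Q$, all nodes of colors $x,y$ agree if $xy\in F$. If $xy\notin F$, they agree exactly when they are close. This determines the edges of $Q$.
- In $Q^+$, nodes of colors $x,y$ are adjacent exactly when $xy\in E(H)$ and they are close.

**Lemma 5.** *Both $Q$ and $Q^+$ have $\Omega(t(R))$ matches.*

*Proof.* The number of tuples that are close along $T_R$ is $2^{\sum_x\alpha'_x-\sum_{e\in T_R}\beta'_e}$. This is $\Omega(t(R))$ by (1) and Lemma 4.

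Let $xy$ be a listed pair outside $T_R$. Since $T_R$ has maximum weight, every edge $e$ on the tree path from $x$ to $y$ has $\beta_e\ge\beta_{xy}$, and so $\beta'_e\ge\beta'_{xy}$. In such a tuple the first $\beta'_{xy}$ bits are therefore constant along the path. The tuple is close on all listed pairs, so it is a match in both graphs. ∎

**Lemma 6.** *$Q\preceq G$.*

*Proof.* Fix a signed treelet $T$, a root image $v\in V(Q)$, and an assignment of distinct colors to the nodes of $T$ that gives the root the color of $v$. It suffices to compare the numbers of maps that respect this assignment.

An edge of $T$ from a parent of color $x$ to a child of color $y$ demands either agreement or disagreement. In $Q$, every node of color $x$ has the same number $q$ of nodes of color $y$ that meet the demand. The number of maps into $Q$ is the product of these numbers over the edges of $T$.

In $G$ we count only maps that send the nodes of depth $i$ into $R^{k-1-i}$. We check that every node of $R^{j+1}_x$ has at least $q$ choices in $R^j_y$.

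| Pair | Demand | $q$ | Choices in $G$ |
|---|---|---|---|
| $xy\in F$ | disagree | $0$ | at least $0$ |
| $xy\in F$ | agree | $n_y$ | at least $w_y/(2\lambda)\ge\gamma w_y$, by (G1) and (R1) |
| $xy\notin F$ | disagree | at most $n_y$ | at least $\gamma w_y$, by (G2) |
| $xy\notin F$ | agree | $d(x,y)$ | at least $d(x,y)$, by Lemma 4(b) |

In the two middle rows the number of choices is a positive integer, so it is at least $\max(1,\gamma w_y)\ge n_y$. Multiplying over the edges of $T$ finishes the proof. ∎

*Proof of Theorem 1(b).* Lemmas 5 and 6 give $t(R)=O(U_H(G))$. Sum over the boxes. ∎

This also describes the extremal graphs. Apply the argument to a graph $G'\preceq G$ that attains $U_H(G)>0$. Its urns contain all its colorful copies, so one of them has size $\Omega(U_H(G)/\log^r n)$. The corresponding prefix graph satisfies $Q\preceq G'\preceq G$ and has $\Omega(U_H(G)/\log^r n)$ colorful copies of $H$.

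### 4.3 Near-optimality for degeneracy and local bounds

**Lemma 7.** *$t(R)=O(U_H^+(G))$.*

*Proof.* With a fixed color assignment, an all-$+$ count in $Q^+$ is either zero or a product of numbers $d(x,y)$ with $xy\in E(H)$. By Lemma 4(b), it is at most the corresponding count in $G$.

Let $\kappa$ be the degeneracy of $Q^+$. Repeatedly delete from $Q^+$ all nodes of degree below $\kappa$ at once. Each round deletes whole color classes, and a nonempty set $X$ of colors survives. By Lemma 4(b), $\bigcup_{x\in X}R_x$ induces a subgraph of $G$ with minimum degree at least $\kappa$. So $Q^+$ is admissible for $U^+_H(G)$, and Lemma 5 applies. ∎

For local bounds we need two graphs with identical labels. We unfold $R$ into a tree-like graph, then rewire it near the roots.

**Lemma 8.** *For every $L$ there is a constant $b=b(k,L)$ with the following property. There are a subgraph $J$ of the $b$-blow-up of $G$ and a graph $G'$ on the same nodes, such that every node has the same round-$L$ label in both, and $G'$ has $\Omega(t(R))$ matches.*

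*Proof.* Let $h=2^{\eta+\ell}$, and let $Q^*$ be the $h$-blow-up of $Q^+$. For $xy\in E(H)$, a node of color $x$ in $Q^*$ has $\Delta(x,y)=h\,d(x,y)$ neighbors of color $y$. By Lemma 4(b), a node of $R_x$ has between $\Delta(x,y)/h$ and $\Delta(x,y)$ partners in $R_y$.

*Unfolding.* A *bag* of color $y$ is a fresh copy of $R_y$. For each color $x$ we build a graph $J_x$. At depth $0$, take $h$ bags of color $x$ and keep $hn_x$ of their nodes. Then, for $i=0,\dots,L$, consider each bag of depth $i$, say of color $y$, and each $z$ with $yz\in E(H)$. Create $h$ bags of color $z$ at depth $i+1$, and join each to the given bag by a copy of $R_{yz}$.

A node of the given bag has at most $\Delta(y,z)$ neighbors of color $z$ in its parent bag, and at least $\Delta(y,z)$ in the new bags. Delete edges to the new bags until its total is exactly $\Delta(y,z)$.

Let $J$ be the disjoint union of the $J_x$, and let $b$ be the number of bags. Then $J$ is a subgraph of the $b$-blow-up of $G$. By induction on $j$, a node of depth $i\le L+1-j$ has the same round-$j$ label as the nodes of its color in $Q^*$. In particular, up to round $L$, the labels at depths $0$ and $1$ depend only on the color.

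*Rewiring.* Delete all edges at the nodes of depth $0$, and place a copy of $Q^*$ on those nodes. By Lemma 5 this creates $\Omega(t(R))$ matches.

It remains to restore the degrees at depth $1$. Fix $xy\in E(H)$ and put
$$M=hn_x\Delta(x,y)=hn_y\Delta(y,x).$$
The depth-$1$ nodes of color $y$ in $J_x$ have lost $p_1,p_2,\ldots\le\Delta(y,x)$ edges. The depth-$1$ nodes of color $x$ in $J_y$ have lost $q_1,q_2,\ldots\le\Delta(x,y)$ edges. Both sequences sum to $M$. We join these two groups by a simple bipartite graph with exactly these degrees.

By the Gale–Ryser theorem [Ga], such a graph exists if, for every $t$, any $t$ of the $p_i$ sum to at most $\sum_j\min(q_j,t)$. For $t\ge\Delta(x,y)$ this last sum is $M$. For smaller $t$ it is at least $tM/\Delta(x,y)\ge t\,\Delta(y,x)$, because $\Delta(x,y)\le hn_y$. So the condition holds.

Call the result $G'$. Every node has kept its number of neighbors of each color, and all changed edges join nodes of depth at most $1$. By induction on the round, every node has the same label in $G'$ as in $J$ up to round $L$. ∎

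*Proof of Theorem 2.* The first claim follows by summing Lemma 7 over the boxes. For a local bound $f$, Lemma 8 gives
$$\Omega(t(R))\le c_H(G')\le f(G')=f(J)=O(f(G)),$$
and we sum again. ∎

### 4.4 Removing the colors

*Proof of Theorem 3.* By [AYZ], for fixed $k$ one can construct in time $\tilde O(n)$ a family of $O(\log n)$ colorings such that every $k$-set of nodes is colorful in at least one. Apply Theorem 1 to each coloring, and let $B^*$ be the sum of the resulting values $B$. Then $B^*=\tilde O(\Phi)$. If $B^*=0$, then $g_H=0$.

Otherwise, choose a coloring with probability proportional to its $B$ and run a trial. Keep the result only if this is the first coloring that makes it colorful. Each copy is now returned with probability exactly $1/B^*$, which proves the sampling claim.

To count, stop after $\Theta(\epsilon^{-2}\log(2/\delta))$ successes and return $B^*$ times the fraction of successful trials. The accuracy follows from Chernoff's bound. If $B^*$ trials pass first, list all copies and return the exact count instead. ∎

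## 5 Two separations

**Theorem 4.** *On each of the following families, the sampler of Theorem 3 takes expected time $\tilde O(1)$ per copy after preprocessing.*

*(a) Let $k\ge4$, let $H$ be the $k$-node path, and let $G$ be a clique on $n-k+2$ nodes with a pendant path of $k-2$ nodes. Here uniform sampling of any $k$-treelet shape needs $\Omega(n^{k-1})$ draws per copy.*

*(b) Let $k\ge3$, let $H$ be the $k$-clique, and let $G$ be the disjoint union of $K_{q,q^2}$ and $K_q$, with $q\ge2k$. Here uniform sampling of any $k$-treelet shape needs $\Omega(n^{k/4})$ draws per copy. Also, every valid bound on $g_H$ that depends only on the degree sequence and the degeneracy is $\Omega(\sqrt n)\cdot g_H$.*

*Proof.* (a) We have $g_H=\Theta(n)$, and the lower bound is [BLP, Theorem 7]. We show that $U_H=O(n)$ under every coloring.

Let $G'\preceq G$, and classify its nodes as clique nodes or tail nodes according to their role in $G$. The two-node signed counts show that, among nodes of other colors, a tail node has at most two neighbors in $G'$, and a clique node has at most $k-2$ non-neighbors.

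The complement of $H$ is connected, so $G'$ has $O(n)$ colorful copies made of clique nodes only. Any other copy contains nodes of both kinds, and hence a clique node $u$ adjacent to a tail node. There are $O(1)$ choices for this pair and for the nodes of the copy not adjacent to $u$. At most one node remains, which again gives $O(n)$ copies.

(b) Here $g_H=\binom qk$ and $n=\Theta(q^2)$. Every $k$-treelet has $\Omega(q^{3k/2})$ copies in $K_{q,q^2}$, while only $O(q^k)$ of its copies in $G$ span a clique. This gives the first lower bound.

Let $Z$ be the small side of $K_{q,q^2}$. Move the edges of $K_q$ onto $Z$. Then detach $q-1$ nodes of the large side from $Z$, and join them to all former nodes of $K_q$. The degrees are unchanged, and the degeneracy is still $q$. The new graph has $\Omega(q^{k+1})$ cliques of size $k$, which gives the second lower bound.

For our sampler, take a regular box $R$ under any coloring. All pairs are listed. By (R2), a fraction $\theta$ of the nodes of $R_x$ meets a fraction between $\theta/\lambda^2$ and $\lambda^2\theta$ of the pairs in $R_{xy}$.

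Fix distinct colors $x,y,z$. Let $X=Z\cup V(K_q)$, and let $\theta\le2q/|R_x|$ be the fraction of $R_x$ that lies in $X$. Every node outside $Z$ has all its neighbors in $X$. So at most a fraction $\lambda^4\theta$ of $R_y$ lies outside $Z$, and the same holds for $R_z$. Since $Z$ is independent, every pair of $R_{yz}$ has an end outside $Z$. Hence $1\le2\lambda^6\theta$, and $|R_x|=O(q)$.

This holds for every color $x$. Thus $t(R)=O(q^k)$ and $B^*=\tilde O(g_H)$. ∎

## 6 Conclusions

For fixed $k$, polylogarithmically many treelet urns match, up to polylogarithmic factors, every bound on a motif count that is monotone in the signed count table, and every local bound. They can be built in near-linear time without locating a single copy of the motif. We do not know whether the factor $\log^r n$ can be replaced by a constant, or whether the dependence on $k$ can be made small enough for practical use.
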